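# First-Order Minimax Delays for Bandit Quickest Change Detection with an Unknown Gaussian Shift

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent observes one of $M$ unit-variance Gaussian streams at each time. It must detect a mean shift of unknown size $\mu$ in one of them, with average run length at least $\gamma$. For every $M\le\sqrt\gamma$ we determine, to first order, the smallest delay, in units of $2/\mu^2$, that can be guaranteed for all $0<|\mu|\le1$ at once. Put $a=M\log\log\gamma$ and $b=\log\gamma$. Under Pollak's criterion the answer is $a+b$. Under Lorden's criterion the costs of finding and confirming the change do not add. The answer is then the root $V\ge a$ of $V-a-a\log(V/a)=b$, which is up to $e/(e-1)$ times larger. We give algorithms attaining both values and matching lower bounds for all procedures.

## 1. INTRODUCTION

We study multi-stream quickest change detection when one stream is observed at a time and neither the sign nor the size of the shift is known. Kartzman, Robinson and Hale [9] proposed the $\epsilon$-FOCuS algorithm for this problem. For a threshold $\lambda\to\infty$, their main theorem bounds its expected delay by

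$$\frac1{1-\epsilon}\Big(\frac{2\lambda(1+o(1))}{\mu^2}+C_{\epsilon,\mu,M}\Big).\tag{1}$$

This bound concerns a change at time $0$, holds $\mu$ and $M$ fixed, and leaves the constant unspecified.

The closest later work [8] lets $\epsilon$ decay and obtains approximate first-order optimality, again for a change at time $0$. First-order optimality over all change times is known when the shift has a known lower bound [17], or when the parameter set is finite [16] (see also [5]). The guarantees in [18], [6] and [3] assume known post-change laws. To our knowledge, none of these works determines the optimal delay when the shift may be arbitrarily small and $M$ may grow.

In this paper we first prove a version of (1) that holds for every change time, with explicit dependence on $\mu$ and $M$. We then show that its leading terms, including their constants, are minimax under Pollak's criterion. Finally, we solve the same problem under Lorden's criterion. The optimal algorithm we give there explores less as evidence accumulates, and it pools evidence across streams even though only one stream changes.

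## 2. PROBLEM FORMULATION

We recall the single-stream theory and then state the problem.

### 2.1 Background

For observations $X_1,\dots,X_n$ from one stream, the generalized likelihood ratio (GLR) statistic is

$$\max_{0\le k<n}\frac{(X_{k+1}+\dots+X_n)^2}{2(n-k)}.\tag{2}$$

The FOCuS algorithm [15] computes it efficiently. For fixed $\mu$ and average run length $\gamma$, the optimal single-stream delay is $(1+o(1))2\log\gamma/\mu^2$ [10, 11].

### 2.2 Problem Statement

At time $t$ the agent chooses $A_t\in[M]=\{1,\dots,M\}$ and observes $X_t$. Under $\mathbb P_{m,\nu,\mu}$,

$$X_t=\mu\mathbf 1\{t>\nu,\ A_t=m\}+\text{independent }\mathcal N(0,1)\text{ noise}.$$

Under $\mathbb P_\infty$ there is no shift. The agent may randomize, and $\mathcal F_t$ contains its observations and random draws up to time $t$. A procedure consists of a sampling rule and a stopping time $\tau$, and its average run length is $\mathrm{ARL}=\mathbb E_\infty[\tau]$. The delays of Pollak [13] and Lorden [11] are

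$$\mathrm{CADD}_\mu=\sup_{m,\nu}\mathbb E_{m,\nu,\mu}[\tau-\nu\mid\tau>\nu],\qquad \mathrm{WADD}_\mu=\sup_{m,\nu}\operatorname{ess\,sup}\mathbb E_{m,\nu,\mu}[(\tau-\nu)^+\mid\mathcal F_\nu].$$

Always $\mathrm{CADD}_\mu\le\mathrm{WADD}_\mu$. We write $I=\mu^2/2$.

**PROBLEM 1.** *For $\delta\in[0,1)$, with suprema taken over nonzero $\mu$, determine*

$$\mathcal P=\inf_{\mathrm{ARL}\ge\gamma}\ \sup_{\delta\le|\mu|\le1}I\cdot\mathrm{CADD}_\mu,\qquad \mathcal L=\inf_{\mathrm{ARL}\ge\gamma}\ \sup_{\delta\le|\mu|\le1}I\cdot\mathrm{WADD}_\mu .$$

The case $\delta=0$ places no lower bound on the shift. Throughout,

$$b=\log\gamma,\quad \Gamma=\min(\gamma,1/\delta),\quad L=\log\log\Gamma,\quad a=ML,$$
$$\ell(\mu)=\log\log\max(e,1/|\mu|),\quad u=1+\mu^{-2}.$$

## 3. ALGORITHM

Our algorithm, *scan-and-probe*, has a parameter $\eta=1/K$, where $K\ge8$ is an integer. Put $\lambda=(1+\eta)b$ and $R=\lceil\log(M\lambda)\rceil$. For each *level* $k\ge0$ put

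$$\theta_k=(1+\eta)^{-k},\qquad h_k=\eta^{-3}+(1+\eta)\log(k+1),$$
$$n_k=\lceil2h_k/\theta_k^2\rceil,\qquad q_k=\lceil\eta n_k\rceil,\qquad d_k=\lceil8\log(1/\eta)/\theta_k^2\rceil.$$

**Scanning.** Scan steps visit the streams cyclically, and $M$ of them form a round. Level $k$ is *inspected* after round $r$ if $r\ge n_k$ and $q_k$ divides $r$. A stream is then *flagged* if the mean of its last $n_k$ scan observations has absolute value at least $\theta_k$. A flagged stream joins queue $k$ unless it is already waiting there.

**Probing.** Whenever level $k$ has no running probe and queue $k$ is nonempty, the first stream leaves the queue and a probe of it starts. The probe takes fresh observations in blocks, the $i$th of size $\min(i,R)d_k$. It ends at the first block whose mean has absolute value below $\theta_k/2$.

**Choosing.** At time $t$ the agent draws $G_t\sim\mathrm{Bernoulli}(\epsilon_t)$. It scans if $G_t=1$ or if no probe is running. Otherwise it takes one observation for the running probe of lowest level.

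**Stopping.** An independent *timer* raises an alarm with probability $1/(8\gamma)$ at each step, so no expected delay exceeds $8\gamma$. The other alarms, and $\epsilon_t$, depend on the variant.

*Variant 1.* Set $\epsilon_t=\epsilon$. As in [9], raise an alarm when the statistic (2) of some stream, computed from all its observations, reaches $\lambda$.

*Variant 2.* Run Variant 1, restarting it from scratch every $B=\lceil8\gamma/\eta\rceil$ steps, with a random phase. To set the phase, draw $U$ uniformly from $\{0,\dots,B-1\}$. Run the first $U$ steps before time $0$, on simulated $\mathcal N(0,1)$ data and without the timer. If they cause an alarm, redraw both $U$ and the data.

*Variant 3.* Let $\Theta=\{\pm\theta_k:\theta_k\ge1/(2\gamma)\}$. Let $\langle s\rangle$ be the largest power of two dividing $s$, with $\langle0\rangle=\infty$, and put

$$\mathrm{pen}(s,t)=2\log\big(1+(t-s)/\langle s\rangle\big).$$

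A *segment* consists of a stream $i$, a value $\theta\in\Theta$ and a time interval $(s,s']$. Its score at time $t\ge s'$ is

$$\sum_{s<r\le s',\ A_r=i}(\theta X_r-\theta^2/2)-\mathrm{pen}(s,t)-\mathrm{pen}(s',t).$$

A *family* is a possibly empty set of at most $K$ segments with disjoint intervals. Let $Y_t$ be the largest total score at time $t$ of a family inside $(0,t]$. Given a function $f:[0,\infty)\to(0,1)$, set $\epsilon_t=f(Y_{t-1}/\lambda)$, and raise an alarm when $Y_t\ge\lambda$.

Several ingredients are borrowed: geometric grids of shift sizes [2], sparse grids of change locations [12], a randomized initial state [13], and the pooling of likelihood ratios across streams [6, 16].

## 4. MAIN RESULTS

We state three results and then compare them with (1).

### 4.1 Statements of Results

The first result covers every shift, every change time and every number of streams.

**THEOREM 1.** *For all $\epsilon,\zeta\in(0,1)$ there are $\eta$, $C$ and $\gamma_0$ such that the following holds for all $\gamma\ge\gamma_0$, $M\ge1$ and $\mu\ne0$. Variants 1 and 2 have $\mathrm{ARL}\ge\gamma$ and satisfy, respectively,*

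$$\mathrm{WADD}_\mu\le\frac{1+\zeta}{I}\Big(\frac b{1-\epsilon}+\frac{M\ell(\mu)}\epsilon\Big)+C(M+\log b)u,\tag{3}$$

$$\mathrm{CADD}_\mu\le\frac{1+\zeta}{(1-\epsilon)I}\big(b+M\ell(\mu)\big)+C(M+\log b)u.\tag{4}$$

PROOF. See Section 6.3. □

In the next two results $\gamma\to\infty$, and $M$ and $\delta$ may depend on $\gamma$ in any way such that $1\le M\le\sqrt\gamma$ and $\delta\to0$. The value $\delta=0$ is allowed in both.

**THEOREM 2.** *Under Pollak's criterion, $\mathcal P=(1+o(1))(a+b)$.*

PROOF. See Section 6.3. □

**THEOREM 3.** *Suppose also that $\log(1/\delta)/\log\log\gamma\to\infty$. Under Lorden's criterion, $\mathcal L=(1+o(1))\Psi(a,b)$, where $\Psi(a,b)$ is the unique root $V\ge a$ of*

$$V-a-a\log(V/a)=b.$$

PROOF. See Section 6.3. □

### 4.2 Discussion and Application of Results

Bound (4) replaces the delay at $\nu=0$ in (1) by the supremum over $\nu$, and its term $M\ell(\mu)/I$ does not grow as $\epsilon\to0$. If $M=o(\log\gamma)$, we may let $\epsilon=\zeta\to0$ slowly in (3). This gives one family of procedures that is first-order optimal at every fixed $\mu\ne0$ under both criteria.

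Uniformity in $\mu$ costs more. By Theorems 2 and 3 with $\delta=0$, the delay $(1+o(1))2\log\gamma/\mu^2$ can be guaranteed uniformly over $0<|\mu|\le1$ if and only if $M=o(\log\gamma/\log\log\gamma)$. Iterated logarithms are a classical cost of not knowing an effect size [4], and costs of adaptation also arise in sequential search [7]. The theorems determine the exact constant for this problem, and how that cost combines with $\log\gamma$.

The two criteria differ at first order when $a$ and $b$ are comparable. With $w=\Psi(a,b)/a$,

$$\frac{\Psi(a,b)}{a+b}=\frac1{1-(\log w)/w}.\tag{5}$$

This ratio tends to $1$ as $a/b\to0$ or $\infty$. Its maximum is $e/(e-1)\approx1.58$, attained at $b=(e-2)a$.

Informally, Lorden's adversary can place a large shift just when the agent is confirming a much smaller, spurious one. Measure time in units of $1/I$, and suppose the agent explores at rate $\epsilon(x)$ when it holds evidence $x$. The delay is then

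$$\frac a{\epsilon(x)}+\int_x^b\frac{dz}{1-\epsilon(z)}.$$

Making this constant in $x$, with $\epsilon(0)=1$, gives the equation for $\Psi$.

## 5. CONCLUSION

We determined the first-order minimax delay for an unknown Gaussian shift under both standard criteria, with a growing number of streams. The tuning constants were chosen for the proofs and are large, and we have run no simulations. Practical tunings and an efficient implementation of Variant 3 remain to be found.

## 6. APPENDIX

We first fix a small $\eta$ and then take $\gamma$ large. Constants in $O(\cdot)$ may depend on $\epsilon$, or on the numbers $c,v$ introduced below, but not on $\eta$. Constants $C$ may also depend on $\eta$. All estimates are uniform in $M$, $m$, $\nu$, $\mu$ and the history, within the stated ranges.

Sampling rules are continued after the alarm. Given $m,\nu,\mu$, let $N_t$ be the number of observations of stream $m$ in $(\nu,t]$. Let $\Lambda_t$ be the log-likelihood ratio of $\mathbb P_{m,\nu,\mu}$ to $\mathbb P_\infty$ on $\mathcal F_t$. Under $\mathbb P_{m,\nu,\mu}$, the difference $\Lambda_t-IN_t$ is $\mu$ times a standard Gaussian random walk evaluated at $N_t$.

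### 6.1 Basic Facts

**FACT 1.** *A standard Gaussian random walk satisfies $\mathbb P(|S_n|\ge x)\le e^{-x^2/(2n)}$ and $\mathbb P(\max_{i\le n}|S_i|\ge x)\le2e^{-x^2/(2n)}$.*

**FACT 2 (KOLMOGOROV, VILLE).** *A martingale satisfies $\mathbb P(\max_{i\le n}|Z_i|\ge x)\le\mathbb E[Z_n^2]/x^2$. If it is nonnegative, this probability is also at most $\mathbb E[Z_0]/x$.*

**FACT 3 (VON BAHR–ESSEEN [1]).** *For martingale differences $Z_j$ and $1\le p\le2$, we have $\mathbb E|\sum_jZ_j|^p\le2\sum_j\mathbb E|Z_j|^p$.*

**FACT 4 (PINSKER).** *$\mathbb E_Q|dP/dQ-1|\le\sqrt{2\,\mathrm{KL}(P\|Q)}$.*

**FACT 5.** *If, after every history, an alarm comes within $D$ steps with probability at least $1-q$, then the expected remaining time is at most $D/(1-q)$.*

### 6.2 Supporting Lemmas

By Fact 1, a window of fresh observations from an unchanged stream is flagged at level $k$ with probability at most $e^{-h_k}$. The $i$th block of a probe on such a stream lets the probe continue with probability at most $\eta^{\min(i,R)}$. Hence a new probe on an unchanged stream takes at most $2d_k$ observations in expectation. A running one, in any state, takes at most $3Rd_k$ more in expectation. Since $2d_k\le q_k$,

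$$\kappa:=\sum_k\frac{2d_ke^{-h_k}}{q_k}\le e^{-\eta^{-3}}(1+1/\eta)\le\frac{\eta^2}2.\tag{6}$$

**LEMMA 1.** *Run scan-and-probe without restarts, with predictable $\epsilon_t$ bounded away from $0$. There are a constant $C_1$ and an integer $S\le(1+O(\eta))M\ell(\mu)/I+C_1Mu$ with the following property. Suppose*

$$C_1(M+\log\lambda)u\le D\le(M\lambda)^{3/2}u.$$

*Call a time in $(\nu,\nu+D]$ late if it follows the $S$th scan step after $\nu$. Given any history up to $\nu$, both of the following hold with $\mathbb P_{m,\nu,\mu}$-probability $1-O(\eta)$:*

1. *A probe is running at every late time.*
2. *At most $\eta D$ late times have $G_t=0$ and $A_t\ne m$.*

PROOF. Let $j$ be the lowest level with $(1+\eta)\theta_j\le|\mu|$. Then

$$u/2\le\theta_j^{-2}\le\max\big(1,(1+\eta)^4\mu^{-2}\big),\qquad \log(j+1)\le\ell(\mu)+C.$$

Hence $S=M(n_j+q_j)$ obeys the stated bound. Within $S$ scan steps, level $j$ is inspected on a window that lies wholly after $\nu$. This inspection fails to flag $m$ with probability at most $e^{-n_j\eta^2\theta_j^2/2}\le e^{-1/\eta}$.

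After the flag, some level-$j$ probe runs for as long as $m$ waits in queue $j$, and then a new probe of $m$ starts. Its $i$th block ends it with probability at most $\eta^{\min(i,R)}$. It completes at most $D/d_j\le(M\lambda)^{3/2}$ blocks by time $\nu+D$, and $\eta^R\le(M\lambda)^{-2}$. So it ends by that time with probability at most $2\eta+o(1)$. Outside these two events, a level-$j$ probe is running at every late time. This proves item 1.

For item 2 it now suffices to count the steps in $(\nu,\nu+D]$ given to probes of unchanged streams at levels $k\le j$. At level $k$ such probes have four sources:

- at most one probe running at time $\nu$;
- at most $M$ streams waiting at time $\nu$;
- at most $1/\eta+1$ inspections whose windows begin by time $\nu$;
- at most $D/(Mq_k)+1$ inspections on fresh data.

The expected count is therefore at most

$$C(M+R)\sum_{k\le j}d_k+\kappa D\le C(M+\log\lambda)u+\eta^2D/2.$$

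For large $C_1$ this is at most $\eta^2D$. Markov's inequality finishes the proof. □

**LEMMA 2.** *Under $\mathbb P_\infty$ and any sampling rule, the probability that some statistic (2) reaches $\lambda$ within $B$ steps is $o(1)$.*

PROOF. On this event there are $s,n\le B$ such that the first $n$ observations of stream $A_s$ from time $s$ on have a sum of absolute value at least $\sqrt{2\lambda n}$. For fixed $s$, these sums form a standard Gaussian random walk. Cover $[1,B]$ by at most $1+2\lambda\log B$ intervals $[x,(1+1/\lambda)x]$. By Fact 1, each interval contributes at most $2e^{1-\lambda}$. The total is at most $2B(1+2\lambda\log B)e^{1-\lambda}=o(1)$. □

The remaining lemmas serve the lower bounds. For integers $J\ge2$ and $s_0\ge1$, and for $j\in[J]$, put

$$\beta=(1-\eta)^2\log J,\qquad s_j=s_0J^j,\qquad\mu_j=\sqrt{2\beta/s_j}\le1,\qquad Q=4Js_J.\tag{7}$$

**LEMMA 3.** *Let $\xi_n\sim\mathcal N(0,1)$ be adapted to a filtration $(\mathcal G_n)$, with $\xi_n$ independent of $\mathcal G_{n-1}$. Let $N$ be a bounded stopping time, and let $w_n\in[0,W]$ be adapted and zero outside $0\le n\le N$. Put $\mathrm{LR}_j(k,n)=\prod_{k<i\le n}e^{\mu_j\xi_i-\mu_j^2/2}$. Then*

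$$\mathbb E\,\frac1J\sum_{j=1}^J\frac1{s_j}\sum_n\sum_{d=1}^{s_j}w_{n-d}\,w_n\,\mathrm{LR}_j(n-d,n)\ \ge\ \frac{(\mathbb E\sum_nw_n)^2}{\mathbb EN+Q}-13W^2J^{-\eta^2}(\mathbb EN+Q).$$

PROOF. *Step 1: replacing the likelihood ratios by $1$.* Put $\mathcal G_k=\mathcal G_0$ for $k<0$, and

$$e_n=\frac1J\sum_j\frac1{s_j}\sum_{d=1}^{s_j}w_{n-d}\big(\mathrm{LR}_j(n-d,n)-1\big).$$

We bound $e_n$ in $L^1$, conditionally on $\mathcal G_{n-s_J}$. The terms with $d\le s_{j-1}$ contribute at most $2W/J$. In the other terms, replace $\mathrm{LR}_j(n-d,n)$ by $\mathrm{LR}_j(n-d,n-s_{j-1})$. By Fact 4 this costs at most $W\sqrt{2\beta/J}$. What remains is $J^{-1}\sum_jZ_j$, where

$$Z_j=\frac1{s_j}\sum_{s_{j-1}<d\le s_j}w_{n-d}\big(\mathrm{LR}_j(n-d,n-s_{j-1})-1\big).$$

Each $Z_j$ is $\mathcal G_{n-s_{j-1}}$-measurable and has mean zero given $\mathcal G_{n-s_j}$. So $Z_J,\dots,Z_1$ are martingale differences. For $p=1/(1-\eta)$, each likelihood ratio has $L^p$ norm at most $e^{(p-1)\beta}=J^{\eta(1-\eta)}$. Fact 3 gives

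$$\Big\|J^{-1}\sum_jZ_j\Big\|_p\le J^{-1}(2J)^{1-\eta}\cdot2WJ^{\eta(1-\eta)}\le4WJ^{-\eta^2}.$$

Altogether, $\mathbb E[|e_n|\mid\mathcal G_{n-s_J}]\le8WJ^{-\eta^2}$. Now $w_n\le W\mathbf 1\{N\ge n-s_J\}$, and this indicator is $\mathcal G_{n-s_J}$-measurable. Therefore

$$\mathbb E\sum_nw_n|e_n|\le8W^2J^{-\eta^2}(\mathbb EN+Q).$$

*Step 2: the remaining quadratic form.* Its Fourier multiplier is

$$\chi(\omega)=\frac1J\sum_j\frac1{s_j}\sum_{d=1}^{s_j}\cos(d\omega).$$

Let $F(\omega)=|Q^{-1}\sum_{d=1}^Qe^{\mathrm id\omega}|^2\le1$. We claim that $\chi\ge F-5/J$ on $[-\pi,\pi]$.

If $|\omega|\le1/(s_J\sqrt J)$, every cosine is at least $1-1/J$, and the claim follows. Otherwise we use $|\sum_{d=1}^se^{\mathrm id\omega}|\le\pi/|\omega|$, which gives $F\le1/J$. The $j$th average of cosines is nonnegative if $s_j|\omega|\le\pi/2$, and at least $-\pi/(s_j|\omega|)$ if not. Summing this geometric series gives $\chi\ge-4/J$, which proves the claim.

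By Parseval's identity, the form is at least $\sum_n\bar w_n^2-5W^2(N+1)/J$, where $\bar w$ is the moving average of $w$ over $Q$ terms. The sequence $\bar w$ has the same sum as $w$ and is supported on $N+Q$ points. Two applications of Cauchy–Schwarz give $\mathbb E\sum\bar w_n^2\ge(\mathbb E\sum w_n)^2/(\mathbb EN+Q)$. □

Define the *search time* $\tau^{\mathrm s}=\#\{t\in[\nu,\tau):IN_t\le\beta\}$. We bound it by summing over change times, as in the theory of the Shiryaev–Roberts procedure [14].

**LEMMA 4.** *Consider any procedure, an integer $H$, and a set $\mathcal M$ of $M'$ streams with $M'Q\le\eta H$. Suppose that:*

- *$\mathbb P_\infty(\tau\le H)\le\eta$;*
- *$\mathbb E_{m,\nu,1}(\tau-\nu)^+\le2V$ for all $m,\nu$;*
- *under $\mathbb P_\infty$, the expected number of the first $H$ steps spent on $\mathcal M$ is at most $\rho H$.*

*Then the average of $I\,\mathbb E_{m,\nu,\mu}[\tau^{\mathrm s}]$ over $m\in\mathcal M$, $0\le\nu<H$ and $\mu\in\{\mu_1,\dots,\mu_J\}$ is at least*

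$$\beta\Big(\frac{(1-2\eta)^2M'}{\rho+\eta}-\frac{26V^2J^{-\eta^2}}{\eta^2M'}\Big).$$

PROOF. Work under $\mathbb P_\infty$ and fix $m$. Generate the successive observations of each stream in advance, and call those of stream $m$ $\xi_1,\xi_2,\dots$. Let $\mathcal G_n$ be generated by $\mathcal F_0$, all the agent's draws, the other streams, and $\xi_1,\dots,\xi_n$.

Let $g_n$ count the times $t\in[0,\tau\wedge H)$ by which stream $m$ has been observed exactly $n$ times. Let $N^{(m)}$ be its number of observations by time $H$. Then $g_n$ is adapted, $N^{(m)}$ is a stopping time, and $\sum_ng_n=\tau\wedge H$.

On $\{N_t=0\}$ the likelihood ratio is $1$. Hence

$$\tfrac12\mathbb E_\infty\sum_ng_n^2\le\sum_{\nu<H}\mathbb E_\infty\#\{t\in[\nu,\tau\wedge H):N_t=0\}\le2VH.$$

Put $W=V/\eta$ and $w_n=\min(g_n,W)$. Since $(g-W)^+\le g^2/(4W)$, we get $\mathbb E_\infty\sum_nw_n\ge(1-2\eta)H$.

For $\mu=\mu_j$ we have $I=\beta/s_j$. Change measure at each $t$, and group the pairs $(\nu,t)$ by the numbers of observations of $m$ at times $\nu$ and $t$. This gives

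$$\sum_{\nu<H}I\,\mathbb E_{m,\nu,\mu_j}[\tau^{\mathrm s}]\ge\frac\beta{s_j}\mathbb E_\infty\sum_n\sum_{d=1}^{s_j}g_{n-d}\,g_n\,\mathrm{LR}_j(n-d,n).$$

Replace $g$ by $w$, average over $j$, and apply Lemma 3. Then sum over $m\in\mathcal M$, using

$$\sum_m(\mathbb E_\infty N^{(m)}+Q)\le2H,\qquad\sum_m\frac1{\mathbb E_\infty N^{(m)}+Q}\ge\frac{M'^2}{(\rho+\eta)H}.$$

Dividing by $M'H$ gives the result. □

Part (i) of the next lemma is due to Lai [10], and part (ii) refines his change-of-measure argument.

**LEMMA 5.** *(i) If $\mathrm{ARL}\ge\gamma>H$, then $\mathbb P_\infty(\tau\le t_0+H\mid\tau>t_0)\le H/\gamma$ for some $t_0$ with $\mathbb P_\infty(\tau>t_0)>0$.*

*(ii) Suppose $\mathbb P_\infty(\tau\le H)\le e^{-y}$, and put $\pi_t=\mathbb P_\infty(\tau\le H\mid\mathcal F_t)$. If $x,z\ge0$ and $\Delta=y-x-z>0$, then*

$$\mathbb P_{m,\nu,\mu}\big(\exists t\in[\nu,H]:\ IN_t\le x,\ \pi_t\ge e^{-z}\big)\le e^{-\Delta/2}+8x/\Delta^2.$$

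PROOF. (i) Otherwise $\mathbb P_\infty(\tau>iH)<(1-H/\gamma)^i$ for all $i\ge1$, which forces $\mathrm{ARL}<\gamma$.

(ii) Let $T$ be the first such $t$. By Fact 2, $\mathbb P_\infty(T\le H)\le e^{z-y}$. Hence

$$\mathbb P_{m,\nu,\mu}(T\le H,\ \Lambda_T\le x+\Delta/2)\le e^{x+\Delta/2+z-y}=e^{-\Delta/2}.$$

If $\Lambda_T>x+\Delta/2$, then the walk $\Lambda_t-IN_t$ exceeds $\Delta/2$ within $x/I$ observations. Its variance there is at most $2x$, so Fact 2 bounds this probability by $8x/\Delta^2$. □

### 6.3 Proofs of Main Results

**PROOF OF THEOREM 1.** Let $p$ be the $\mathbb P_\infty$-probability that Variant 1 has no GLR alarm in $B$ steps. By Lemma 2, $p\to1$. The timer rings by time $2\gamma$ with probability at most $1/4$, and the first $2\gamma$ steps of Variant 2 meet at most two periods. So both variants have $\mathbb P_\infty(\tau\le2\gamma)\le1/4+o(1)$, which gives $\mathrm{ARL}\ge\gamma$.

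If $|\mu|<1/\gamma$, the timer gives (3) and (4). So assume $|\mu|\ge1/\gamma$, whence $\ell(\mu)\le\log b$. Put $N^*=\lceil(1+\eta)\lambda/I\rceil$. By Fact 1, with probability $1-o(1)$ the statistic (2) of stream $m$ is at least $\lambda$ at its $N^*$th post-change observation. For a large constant $c_\epsilon$ depending only on $\epsilon$, put

$$D_1=\Big\lceil(1+c_\epsilon\eta)\Big(\frac S\epsilon+\frac{N^*}{1-\epsilon}\Big)+C_1(M+\log\lambda)u\Big\rceil,$$
$$D_2=\Big\lceil(1+c_\epsilon\eta)\frac{S+N^*}{1-\epsilon}+C_1(M+\log\lambda)u\Big\rceil.$$

Both satisfy the hypothesis of Lemma 1, and $D_1=O(D_2)$.

*Variant 1.* By Fact 2, with probability $1-o(1)$ the partial sums of $G_t-\epsilon$ over $(\nu,\nu+D_1]$ stay within $\eta D_1$ of zero. The $S$th scan step then occurs within $t_1=\lceil(S+\eta D_1)/\epsilon\rceil$ steps. On the event of Lemma 1,

$$N_{\nu+D_1}\ge(1-\epsilon)(D_1-t_1)-3\eta D_1\ge N^*.$$

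So after any history, an alarm comes within $D_1$ steps with probability $1-O(\eta)$. For small $\eta$, Fact 5 gives (3).

*Variant 2.* If $D_2\ge8\gamma$, the timer gives (4). So assume $D_2\le\eta B$. Then $2D_1\le B$ for small $\eta$, and any $2D_1$ consecutive steps contain $D_1$ consecutive steps without a restart. By Fact 5, the expected remaining delay after any history is $O(D_2)$. It therefore suffices to prove

$$\mathbb P_{m,\nu,\mu}(\tau>\nu+D_2\mid\tau>\nu)=O(\eta).\tag{8}$$

For $0\le\alpha<B$, let $r_\alpha$ be the $\mathbb P_{m,\alpha,\mu}$-probability that Variant 1 has no GLR alarm by time $\alpha+D_2$. Regard the simulated steps of Variant 2 as part of the run. Before we condition on the absence of alarms, the age $(\nu+U)\bmod B$ of the current period is uniform. The number of completed periods is $\lfloor\nu/B\rfloor$ or one more, and the timer is independent of everything else. Hence the left side of (8) is at most

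$$p^{-2}\Big(\frac{D_2}B+\frac1B\sum_{\alpha<B}r_\alpha\Big).$$

It remains to show that the average of $r_\alpha$ is $O(\eta)$.

Give each flag at level $k$ the weight $2d_k$. By (6), the flags in the first $n$ scan steps have $\mathbb P_\infty$-expected weight at most $\kappa n$. So the first $B$ steps include at most $\kappa B$ probe steps in expectation. Call $\alpha$ *idle* if no probe is running after step $\alpha$. A time that is not idle is followed by a probe step with probability $1-\epsilon$. Thus the average probability of not being idle is at most $\kappa/(1-\epsilon)$.

Let $F_\alpha$ be the weight of the flags on streams other than $m$ in the $D_2$ scan steps following time $\alpha$. Its law given $\mathcal F_\alpha$ is the same under $\mathbb P_{m,\alpha,\mu}$ and $\mathbb P_\infty$. Every idle time is followed by a scan step, so each flag is counted in $F_\alpha$ for at most $D_2$ idle times. Therefore

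$$\frac1B\sum_{\alpha<B}\mathbb E_\infty\big[F_\alpha\mathbf 1\{\alpha\text{ idle}\}\big]\le2\kappa D_2\le\eta^2D_2.$$

At an idle time all queues are empty. So, except with average probability $O(\eta)$, at most $\eta D_2$ steps in $(\alpha,\alpha+D_2]$ probe other streams. By item 1 of Lemma 1, the scan steps after the first $S$ require $G_t=1$. With probability $1-o(1)$ there are at most $(\epsilon+\eta)D_2$ such times. On these events,

$$N_{\alpha+D_2}\ge(1-\epsilon-2\eta)D_2-S\ge N^*.$$

This proves (8), and hence (4). □

**PROOF OF THEOREM 2.** *Upper bound.* For $1/\Gamma\le|\mu|\le1$ we have $\ell(\mu)\le L$ and $Iu\le1$. Also $M+\log b=o(a+b)$. For $|\mu|<1/\gamma$, the timer gives $I\cdot\mathrm{WADD}_\mu\le4/\gamma$. Apply (4), and then let $\epsilon,\zeta\to0$.

*Lower bound.* Consider a procedure with $\mathrm{ARL}\ge\gamma$ and $\sup I\cdot\mathrm{CADD}_\mu=V$. We may assume $V\le2(a+b)$. Put

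$$J=\lfloor(\log\Gamma)^{1-\eta}\rfloor,\qquad H_1=\lceil b\rceil MJ^{J+2}.\tag{9}$$

Then $J^J=\Gamma^{o(1)}$, $\beta\sim(1-\eta)^3L$, and $L^2J^{-\eta^2}\to0$. Use (7) with $s_0=1$, so that every $\mu_j$ lies in $[\delta,1]$.

Take $t_0$ from Lemma 5(i) with $H=H_1$. Condition on $\{\tau>t_0\}$ and shift $t_0$ to $0$. The resulting procedure satisfies $I\,\mathbb E_{m,\nu,\mu}(\tau-\nu)^+\le V$ and $\mathbb P_\infty(\tau\le H_1)\le e^{-y}$, where

$$y=\log(\gamma/H_1)=b-\log M-o(b)\ge b/3.$$

Let $\nu\le(1-\eta)H_1$ and $\mu=\mu_j$. Since $V/I=o(H_1)$, Markov's inequality gives $\tau\le H_1$ with probability $1-o(1)$. On that event $\pi_t=1$ at $t=\max(\tau,\nu)$. Lemma 5(ii), with $z=0$ and $x=(1-\eta)y$, then shows that $\tau>\nu$ and $IN_\tau>x$ with probability $1-o(1)$. In that case at least $(x-\beta)/I-1$ times in $[\nu,\tau)$ are not counted in $\tau^{\mathrm s}$. Since $\beta\le\log b$,

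$$V\ge I\,\mathbb E_{m,\nu,\mu}[\tau^{\mathrm s}]+(1-O(\eta))\,y\,\mathbf 1\{\nu\le(1-\eta)H_1\}.$$

Average this over $m$, $\nu<H_1$ and $j$. If $a\ge\eta b$, then $V\le CML$. Lemma 4, with $\mathcal M=[M]$ and $\rho=1$, then bounds the average of the first term below by $(1-O(\eta))a$. If $a<\eta b$, we drop that term. Since $\log M=o(a)$, both cases give $V\ge(1-O(\eta))(a+b)$. Let $\eta\to0$. □

**PROOF OF THEOREM 3.** Passing to subsequences, we may assume $a/b\to c\in[0,\infty]$. If $c$ is $0$ or $\infty$, then $\Psi(a,b)\sim a+b$ by (5). The lower bound then follows from Theorem 2. The upper bound follows from (3) and the timer, with $\epsilon\to0$ or $\epsilon\to1$ respectively.

So let $0<c<\infty$. Then $M\to\infty$ and $M=o(b)$, and we must show that $\mathcal L/b\to\Psi(c,1)$.

*Upper bound, Step 1: the schedule.* Fix $v>\Psi(c,1)$. The equation

$$\varphi(x)-c\log\varphi(x)=v-c\log v-1+x$$

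defines a smooth increasing function $\varphi:[0,1]\to(c,v]$ with $\varphi(1)=v$. Run Variant 3 with $f(x)=c/\varphi(\min(x,1))$. This function is nonincreasing, Lipschitz, and bounded away from $0$ and $1$. Since $\varphi'=1/(1-f)$ on $[0,1]$,

$$\frac c{f(x)}+\int_x^{x'}\frac{dz}{1-f(z)}\le v+O\big((x'-1)^+\big),\qquad0\le x\le x'.\tag{10}$$

*Step 2: false alarms.* For $1\le n\le t$, grouping the times $s$ by $\langle s\rangle$ gives

$$\sum_{s=t-n}^te^{-\mathrm{pen}(s,t)}\le3+2\log_2n.$$

Indeed, each power of two up to $n$ contributes less than $2$, and at most one $s$ has $\langle s\rangle>n$. So for $n\le\gamma^3$,

$$\sum_{\text{families inside }(t-n,t]}e^{-\text{total penalty}}\le\big(1+M|\Theta|(3+2\log_2n)^2\big)^K\le b^C.\tag{11}$$

The unpenalized score $Z$ of a fixed family has $\mathbb E_\infty e^Z=1$. Thus $\mathbb P_\infty(Y_t\ge\lambda)\le b^C\gamma^{-1-\eta}$ for $t\le2\gamma$. A union bound gives $\mathbb P_\infty(\tau\le2\gamma)\le1/4+o(1)$, so $\mathrm{ARL}\ge\gamma$.

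*Step 3: tracking the evidence.* By the timer, we may assume $1/\Gamma\le|\mu|\le1$. Put $D=\lceil2v\lambda/I\rceil$. Lemma 1 applies to this $D$, and $IS\le(c+O(\eta))\lambda$.

Let $P$ be the largest power of two not exceeding $\eta D$. By waiting at most $\eta D$ steps and treating them as history, we may assume that $P$ divides $\nu$. Fix any history up to $\nu$. Let $Y^\circ$ be the largest score, evaluated at time $\nu+D$, of a family inside $(0,\nu]$. Put

$$x_t=(Y^\circ+IN_t)/\lambda,\qquad\mathcal T=[\nu+\eta D,\nu+D].$$

For $t\in\mathcal T$ and $s\le\nu$,

$$\mathrm{pen}(\nu,t)\le C,\qquad0\le\mathrm{pen}(s,\nu+D)-\mathrm{pen}(s,t)\le2\log(1/\eta).\tag{12}$$

By Fact 2, with probability $1-o(1)$ we have $|\Lambda_t-IN_t|\le\eta\lambda$ throughout $(\nu,\nu+D]$.

To bound $Y_t$ from below, take a family attaining $Y^\circ$. If it has $K$ segments, drop the one with the lowest score, which loses at most $\eta Y^\circ$. Add a segment on stream $m$ with interval $(\nu,t']$, where $t'$ is the last multiple of $P$ up to $t$. Choose its $\theta$ so that $\theta/\mu\in[1-\eta,1]$. This segment has drift at least $(1-\eta^2)I$ per observation and penalty at most $C$, and $N_{t'}\ge N_t-\eta D$. Hence, with probability $1-o(1)$,

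$$Y_t/\lambda\ge(1-\eta)x_t-O(\eta)\quad\text{for all }t\in\mathcal T.\tag{13}$$

To bound $Y_t$ from above, cut an optimal family at $\nu$. By (12), $Y_t\le Y^\circ+Y'_t+C$, where $Y'_t$ is the best score of a family inside $(\nu,t]$. A fixed such family has $\mathbb E_{m,\nu,\mu}[e^{Z-\Lambda_t}\mid\mathcal F_\nu]=1$. By (11), the event $Y'_t\ge\Lambda_t+\eta\lambda$ therefore has probability at most $b^Ce^{-\eta\lambda}=o(1)$ for each $t$. By Markov's inequality, with probability $1-o(1)$,

$$Y_t/\lambda\le x_t+3\eta\quad\text{for all but }\eta D\text{ times }t\in\mathcal T.\tag{14}$$

*Step 4: the delay.* By Fact 2, with probability $1-o(1)$ the partial sums of $G_r-\epsilon_r$ and of $(G_r-\epsilon_r)/(1-f(x_{r-1}))$ over $(\nu,\nu+D]$ stay within $\eta D$ of zero. Assume this, together with (13), (14) and the event of Lemma 1.

Suppose there is no alarm by a time $t\in\mathcal T$. Then $x_t\le1+O(\eta)$ by (13). Since $x_r$ is nondecreasing and $f$ is Lipschitz, (13) and (14) give

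$$\sum_{\nu<r\le t}|\epsilon_r-f(x_{r-1})|=O(\eta)D.$$

Let $t_1$ be the smaller of $t$ and the time of the $S$th scan step after $\nu$. Every step with $G_r=1$ is a scan step, so

$$S\ge\sum_{\nu<r\le t_1}G_r\ge(t_1-\nu)f(x_{t_1})-O(\eta)D.$$

By item 2 of Lemma 1,

$$t-t_1=\sum_{t_1<r\le t}\frac{1-G_r}{1-f(x_{r-1})}+O(\eta)D\le\sum_{t_1<r\le t}\frac{\mathbf 1\{A_r=m\}}{1-f(x_{r-1})}+O(\eta)D.$$

The last sum is $\lambda/I$ times a Riemann sum, of mesh $I/\lambda=o(1)$, for $\int_{x_{t_1}}^{x_t}dz/(1-f(z))$. Adding the bounds on $t_1-\nu$ and $t-t_1$ and using (10), we obtain

$$t-\nu\le(v+O(\eta))\lambda/I.$$

For small $\eta$ the right side is less than $D$. So after any history, an alarm comes within $(v+O(\eta))\lambda/I$ steps with probability $1-O(\eta)$. Apply Fact 5, and let $\eta\to0$ and then $v\downarrow\Psi(c,1)$.

*Lower bound, Step 1: safe times.* Suppose that, along a subsequence, some procedures have $\mathrm{ARL}\ge\gamma$ and $\sup I\cdot\mathrm{WADD}_\mu\le V=vb$. By Theorem 2, $v\ge c$.

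Take $J$ and $H_1$ from (9), and put $H_r=H_1^r$ for $0\le r\le K$. Since $M=o(b)$ and $\log b=o(\log\Gamma)$, we have $H_K=\Gamma^{o(1)}$. For $1\le r<K$, call a time $t$ *$r$-safe* if

$$\mathbb P_\infty(\tau\le t+H_r\mid\mathcal F_t)\le e^{-r\eta b}.$$

Since $H_r/\gamma\le e^{-r\eta b}$, Lemma 5(i) shows that some time is $r$-safe with positive probability. Let $\rho_r\in[0,1]$ be the largest number such that, for all $t$ and $m$, almost surely on the event that $t$ is $r$-safe,

$$\mathbb E_\infty\big[\#\{s\in(t,t+H_r]:A_s\ne m\}\mid\mathcal F_t\big]\ge\rho_rH_r.$$

We will show that for every $1\le r<K$,

$$\frac c{\rho_r+2\eta}+\eta\sum_{i=1}^{r-3}\frac1{1-\rho_i+\eta}\le(1+O(\eta))v.\tag{15}$$

*Step 2: the search.* By the definition of $\rho_r$, there are $t_0$, $m_0$ and an event in $\mathcal F_{t_0}$ of positive probability with the following property. On it, $t_0$ is $r$-safe and the conditional expectation above, for $m=m_0$, is at most $(\rho_r+\eta)H_r$.

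Condition on this event and shift $t_0$ to $0$. Because the criterion is Lorden's, the bound $I\,\mathbb E_{m,\nu,\mu}(\tau-\nu)^+\le V$ survives the conditioning. Use (7) with $s_0=H_{r-1}$. Every $\mu_j$ lies in $[\delta,1]$, and for each of them

$$IH_{r-1}\le\beta/J=o(1),\qquad V/I=o(H_r).\tag{16}$$

Apply Lemma 4 with $H=H_r$ and $\mathcal M=[M]\setminus\{m_0\}$. It shows that the average of $I\,\mathbb E_{m,\nu,\mu}[\tau^{\mathrm s}]$ is at least $(1-O(\eta))a/(\rho_r+2\eta)$.

*Step 3: the confirmation.* Fix $m$, $\mu=\mu_j$ and $\nu\le(1-\eta)H_r$, and work under $\mathbb P_{m,\nu,\mu}$. For $1\le i\le r-3$, let *stage $i$* be the interval of times $t\in[\nu,\tau)$ with

$$(r-i-2)\eta b<IN_t\le(r-i-1)\eta b.$$

The stages are disjoint. Since $\beta<\eta b$, none of their times is counted in $\tau^{\mathrm s}$.

By (16), $\tau\le H_r-H_{r-1}$ with probability $1-o(1)$. Apply Lemma 5(ii) with $H=H_r$, $y=r\eta b$, $x=(r-i-1)\eta b$ and $z=i\eta b$. With probability $1-o(1)$, every $t\in[\nu,H_r]$ with $IN_t\le x$ has $\pi_t<e^{-i\eta b}$. Call the intersection of these two events *good*. On it, $IN_\tau>x$, so stage $i$ is completed before the alarm. Moreover every time $t$ of the stage is $i$-safe, because $t+H_i\le H_r$.

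Cut time into blocks $(t,t+H_i]$, where $t$ is a multiple of $H_i$. *Count* a block if $t$ is $i$-safe and lies in stage $i$. This is an $\mathcal F_t$-measurable condition. By (16) and Fact 4, the conditional laws of a block under $\mathbb P_{m,\nu,\mu}$ and $\mathbb P_\infty$ differ by $o(1)$ in total variation. So a counted block contains at most $(1-\rho_i+\eta)H_i$ observations of $m$ in conditional expectation.

On the good event, the counted blocks together contain at least $\eta b/I-H_i-1$ observations of $m$. If $n$ is the number of counted blocks, it follows that

$$(1-\rho_i+\eta)H_i\,\mathbb E[n]\ge(1-o(1))\,\eta b/I.$$

Stage $i$ lasts at least $(n-1)H_i$ steps, and $IH_i=o(1)$. So $I$ times its expected length is at least $(1-o(1))\eta b/(1-\rho_i+\eta)$. Adding the stages to the search time and averaging over $m$, $\nu$ and $j$ proves (15).

*Step 4: solving the recursion.* Let $v'\ge v$ be the right side of (15), and let $\sigma=\sqrt\eta\ge2\eta$. Put

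$$\varphi_r=v'-\eta\sum_{i=1}^{r-3}\frac1{1-\rho_i+\sigma}.$$

This sequence starts at $v'$ and decreases in steps of at most $\sigma$. By (15), $\varphi_r\ge c/(\rho_r+\sigma)\ge c/2$, so $\rho_r\ge c/\varphi_r-\sigma$. For $1\le r\le K-4$ we therefore have

$$\eta=(\varphi_{r+2}-\varphi_{r+3})(1-\rho_r+\sigma)\le(\varphi_{r+2}-\varphi_{r+3})\Big(1+2\sigma-\frac c{\varphi_r}\Big).$$

For $z\in[\varphi_{r+3},\varphi_{r+2}]$ we have $c/\varphi_r=c/z+O(\sigma)$. Summing over $r$ gives

$$1-4\eta\le\int_{\varphi_{K-1}}^{v'}\Big(1-\frac cz\Big)dz+O(\sigma)\le\int_c^{v'}\Big(1-\frac cz\Big)dz+O(\sigma).$$

The last inequality holds because the integrand is negative below $c$ and positive above it. Letting $\eta\to0$ yields $v-c-c\log(v/c)\ge1$. Since $v\ge c$, this means $v\ge\Psi(c,1)$. □
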